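# Posted SLA Menus versus Dynamic Prices in Cloud Computing: A Tight Worst-Case Revenue Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud service provider can charge for urgency in two ways. It can post a fixed menu of waiting times and prices, or it can let the price fluctuate and leave each user to decide when to buy. We determine how much more the second method can earn. Users may have arbitrary, and different, nonincreasing utilities for delay. We assume that they maximize expected surplus, face a common law of prices, see at most $N$ prices each, and pay when their job starts, with no preemption.

With unconstrained capacity, the worst-case ratio of dynamic revenue to optimal menu revenue is $(1+o(1))\ln\ln N$, and a stationary Markov spot price attains it. For convex utilities the ratio is $(1+o(1))\ln\ln\ln N$, where the lower bound uses prices that depend on a job's age. With limited, divisible servers partitioned by SLA, the upper bounds grow by one additive term, the inverse utilization of the fastest SLA. In the opposite direction, a menu can earn $N/(2+\ln N)$ times as much as every stationary spot price.

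## 1 Introduction

### 1.1 Motivation

Wu and De Pellegrini [1] proposed that a cloud service provider (CSP) sell computing through a posted menu of service level agreements (SLAs). Each SLA names a waiting time and a price, and is served by its own group of servers. They optimized the menu and showed numerically that it can earn several times as much as a single on-demand price. Their case for the design leaves two issues open.

**i) The cost of predictability.** They preferred menus to spot markets because users know the price in advance, but they did not compare the two in revenue. Unpredictability is itself a source of revenue. A user who fears that the next discount is far away accepts a price that it would refuse if it knew the future. There is also evidence that early Amazon spot prices were randomized on purpose [3].

**ii) The diversity of users.** Users in [1] differ in a single weight. In practice, one user has a deadline, another loses value steadily, and a third has several milestones. For such multi-dimensional preferences, randomized mechanisms can in general beat deterministic prices by an unbounded factor [11], [12].

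We therefore ask how much revenue a CSP gives up by posting a menu, compared with every way of moving prices over time, when the users' utility curves are arbitrary.

### 1.2 Main Results

**(i) Model Overview** (Sections 3 and 4). A job observes up to $N$ successive prices and may start at any one of them. The prices can be correlated in any way and can depend on the job's age. Their law is known and is the same for all users. Jobs are not preempted.

**(ii) Analytical Results** (Section 5). We convert any price process into a random posted menu under which *every* user pays, in expectation, a fixed fraction of what it paid before. The ratio of dynamic revenue to optimal menu revenue is at most:

- $(1+o(1))\ln\ln N$ for nonincreasing utilities, and less than $15$ whenever $N\le10^9$;
- $(1+o(1))\ln\ln\ln N$ for convex utilities, as assumed in [1];
- $32$ for the power utilities evaluated in [1], even if both the weight and the exponent vary across users.

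These bounds are for unconstrained capacity. Suppose instead that the menu runs on the partitioned architecture of [1] with divisible servers, while the dynamic market may run the same servers at full utilization. Each bound then increases by $1/\mathcal Q_0$, where $\mathcal Q_0$ is the utilization permitted by the fastest SLA.

**(iii) Performance Evaluation** (Section 6). The first two asymptotic bounds are tight, including the leading constant. The first is attained by a stationary Markov spot price with public history. The second is attained by an age-dependent price. We also give deadline-driven users from whom a menu earns $N/(2+\ln N)$ times as much as any stationary spot price. The worst-case risks of the two formats are thus very unequal.

## 2 Related Works

**Cloud Pricing.** Wu, De Pellegrini and Casale [2] extend [1] and compare separated servers with priority-based sharing. Abhishek, Kash and Key [4] and Dierks and Seuken [5] ask whether adding a spot market improves on a fixed on-demand price. They model queueing and preemption explicitly, with linear waiting costs. We omit preemption, but allow arbitrary utility curves and compare with a full menu.

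**Pricing for Patient Buyers.** Besbes and Lobel [6] characterize optimal deterministic price cycles for buyers with a value and a deadline. Fiat et al. [10] find the optimal randomized mechanism for one such buyer. Chen, Hu and Wu [7] show that random promotions can beat deterministic cycles. Closest to our model, Mashiah, Attias and Mansour [8] show that a random price sequence can beat every deterministic one for value–deadline buyers. Deng et al. [9] compare pricing curves with adaptive lotteries for a discounting buyer. To our knowledge, the worst-case gain from random prices was not known for general utility curves.

**Simple versus Optimal Mechanisms.** When lotteries can be sold for an advance payment, deterministic pricing has no general guarantee under correlated values [11], [12]. Chawla, Teng and Tzamos [13] restore a logarithmic guarantee when the buyer may purchase independent draws repeatedly. For a unit-demand buyer and totally ordered items, Chawla, Rezvan, Teng and Tzamos [14] improve the factor to $5.4$. Waiting times are ordered items, but a user cannot redraw a price path. Their theorem therefore does not apply here, and Theorem 6.1 shows that no constant is possible.

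**Techniques.** The log-uniform scaling of prices is taken from [13]. Our indices are prevailing charges in the sense of Weber [15]. Taking their future maximum is suggested by the max-plus decomposition of supermartingales [16]. We also use Ville's stopping argument [17], Myerson's payment identity [18], and the standard discounting argument for perturbed utilities [19].

## 3 System Description

### 3.1 The Service and Pricing Models

There are finitely many users. User $i$ submits jobs at rate $h_i$, and the mean runtime is one. Delay $t\ge0$ is measured in slots beyond the waiting time of the fastest service. The utility $\mathcal U_i:[0,\infty)\to[0,\infty)$ is nonincreasing. A job served at delay $t$ and price $\theta$ has surplus $\mathcal U_i(t)-\theta$. An unserved job has surplus zero.

**SLA menus.** A menu is a finite set of pairs $(t_l,\theta_l)$ of nonnegative reals. As in [1], utility is evaluated at the promised delay. Each user picks a pair of largest surplus, or leaves. Ties go to the higher price. This convention does not affect suprema, since an arbitrarily small proportional discount breaks ties in the same direction.

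**Dynamic prices.** A *price process of horizon $N$* consists of prices $P_0,\dots,P_{N-1}\ge0$ adapted to a filtration $(\mathcal F_t)$. The probability space is finite, and all outcomes have positive probability. Here $P_t$ is the price that a job sees at age $t$ if it has not yet bought, and $\mathcal F_t$ is what it then knows. The law is the same for all users. A prohibitive price models unavailability.

We call the process a *stationary spot price* if it is a segment of a stationary sequence.

### 3.2 User's Choice

Under a price process, a user chooses a stopping time $\sigma\in\{0,\dots,N\}$ to maximize expected surplus. The choice $\sigma=N$ means leaving, and we put $P_N=0$. Describe a utility by its *drops*
$$\mu_t=\mathcal U(t)-\mathcal U(t+1)\quad(t<N-1),\qquad \mu_{N-1}=\mathcal U(N-1),$$
and write $\mu[t,s)=\sum_{t\le r<s}\mu_r$. The surplus equals $\mathcal U(0)-\mu[0,\sigma)-P_\sigma$. The least expected loss from slot $t$ onward is
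$$V_t^\mu=\min_{\sigma\ge t}\mathbb E\big[\mu[t,\sigma)+P_\sigma\mid\mathcal F_t\big]\le P_t .$$

We say that $\mu$ *accepts* at $t$ if $V_t^\mu=P_t$. Backward induction gives three standard facts. The first acceptance at or after $t$ attains $V_t^\mu$. Optimal rules stop only where $\mu$ accepts. An accepted price never exceeds the utility.

Users stop at their first acceptance time $\tau^\mu$. Part (b) below, with $\nu=\mu$, shows that our upper bounds also cover every other optimal rule.

**Lemma 3.1.** *(a) If $\nu[t,s)\le\mu[t,s)$ for all $s>t$ and $\nu$ accepts at $t$, then $\mu$ accepts at $t$.*

*(b) If $\nu\le\mu$ coordinatewise and $\sigma$ is optimal for $\nu$, then $\mathbb EP_\sigma\le\mathbb EP_{\tau^\mu}$.*

*Proof.* For (a), we have $P_t=V_t^\nu\le V_t^\mu\le P_t$. For (b), part (a) gives $\tau^\mu\le\sigma$. Since $\sigma$ is at least as good as $\tau^\mu$ for $\nu$, we get $\mathbb E[\nu[\tau^\mu,\sigma)+P_\sigma]\le\mathbb EP_{\tau^\mu}$. ∎

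### 3.3 Capacity Partition

Following [1], a server dedicated to delay $t$ carries load at most $\mathcal Q(t)\in(0,1]$, where $\mathcal Q$ is nondecreasing. Put $\mathcal Q_0=\mathcal Q(0)$. If SLA $l$ attracts rate $\Lambda_l$, the CSP admits a rate $\Lambda_l^+\le\Lambda_l$ and earns $\theta_l\Lambda_l^+$. With $m$ servers it must respect
$$\sum\nolimits_l\Lambda_l^+/\mathcal Q(t_l)\le m .$$
We treat servers as divisible. Rounding up costs at most one server per SLA.

A price process is *feasible* for $m$ servers if the total rate of jobs that buy is at most $m$. This grants the dynamic market full utilization with no additional queueing.

## 4 Goals and Problem Formulation

The revenue of a price process is $\mathcal V_{\rm dyn}=\sum_ih_i\,\mathbb EP_{\tau_i}$, where $\tau_i$ is the stopping time of user $i$. Let $\mathcal V_{\rm sla}$ be the supremum of menu revenue with unconstrained capacity. Let $\mathcal V_{\rm sla}(m)$ be the supremum with $m$ servers.

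**Problem 1.** Determine $\mathcal G(N)$, the supremum of $\mathcal V_{\rm dyn}/\mathcal V_{\rm sla}$ over all populations and all price processes of horizon $N$. Determine also $\mathcal G_{\rm cx}(N)$, the same supremum over populations with convex utilities.

**Problem 2.** Bound $\mathcal V_{\rm dyn}/\mathcal V_{\rm sla}(m)$ for feasible price processes.

The obvious approach is to sample a price path and post it as a menu. This fails. Suppose that $P_0=1$, and that $P_1$ is zero except with a small probability $p$, when it is prohibitive. A user with deadline $1$ and value $1/p$ buys at once and pays $1$. Under the sampled menu, it pays $p$ on average. We must instead post what the user would have paid to avoid each delay.

## 5 Revenue Guarantees

### 5.1 Indices of a Price Process

Fix a price process and integers $0=d_0<\dots<d_n=N$. Call $W_j=\{d_{j-1},\dots,d_j-1\}$ the $j$-th *window*. For general utilities the windows will be single slots. For convex utilities they will grow geometrically.

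Draw a *checkpoint* $s_j$ uniformly from each $W_j$, independently of everything else. Checkpoints are hidden from users. From now on, an outcome includes both the market outcome and the checkpoints. A *node* is a pair $(t,\mathcal A)$, where $\mathcal A$ is an atom of $\mathcal F_t$.

For $x\ge0$, the *test user* $(j,x)$ has drop $x/|W_j|$ in each slot of $W_j$ and no other drop. Equivalently, it loses $x$ if it waits past $s_j$. Its first acceptance time $\tau_j(x)$ is nonincreasing in $x$ by Lemma 3.1.

**Definition 5.1.** The *index* of window $j$ is $X_j=\min\{x\ge0:\tau_j(x)\le s_j\}$. Put $S_j=\max_{k\ge j}X_k$ and $S_{n+1}=0$.

The minimum exists, because $V_t$ is continuous in $x$ and the test user accepts at $s_j$ once $x\ge|W_j|P_{s_j}$. Thus $X_j\le x$ if and only if $\tau_j(x)\le s_j$.

**Lemma 5.1.** *If $\sigma=\tau_j(x)$, then $P_\sigma=\mathbb E[X_j\mathbf 1\{s_j\ge\sigma\}\mid\mathcal F_\sigma]$.*

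*Proof.* Both sides vanish when $\sigma=N$. Fix a node $(t,\mathcal A)$ on which $\sigma=t<N$. Let $f(y)$ be the value of $V_t$ there for the test user $(j,y)$. Then $f$ is a minimum of finitely many affine functions, with $f(0)=0$ and $f(x)=P_t$.

For $y\le x$ we have $\tau_j(y)\ge t$ on $\mathcal A$, so $\tau_j(y)$ attains $f(y)$. Hence, for almost every such $y$,
$$f'(y)=\Pr\big(t\le s_j<\tau_j(y)\mid\mathcal A\big)=\Pr(s_j\ge t,\ X_j>y\mid\mathcal A).$$
Integrate over $[0,x]$, and note that $X_j\le x$ on $\mathcal A\cap\{s_j\ge t\}$. ∎

The next lemma controls all later indices at once by the current price.

**Lemma 5.2.** *For every node $(t,\mathcal A)$, every $j\le n$ and every $x>0$,*
$$\Pr(s_j\ge t,\ S_j>x\mid\mathcal A)\le P_t/x .$$

*Proof.* Pass a job from one test user to the next. Put $\sigma_{j-1}=t$. For $k=j,\dots,n$, let $\sigma_k$ be the first slot at or after $\sigma_{k-1}$ at which $(k,x)$ accepts. The inequality $V\le P$ at $\sigma_{k-1}$ gives
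$$x\Pr(\sigma_{k-1}\le s_k<\sigma_k\mid\mathcal A)+\mathbb E[P_{\sigma_k}\mid\mathcal A]\le\mathbb E[P_{\sigma_{k-1}}\mid\mathcal A].$$
Summing over $k$ shows that the events $\{\sigma_{k-1}\le s_k<\sigma_k\}$ have total conditional probability at most $P_t/x$.

Suppose that $s_j\ge t$ and none of these events occurs. By induction, $\sigma_k\le s_k$ for all $k\ge j$. Each $(k,x)$ then accepts by slot $s_k$, so $S_j\le x$. ∎

A tail bound of order $1/x$ does not control the mean. The next lemma shows that one damping factor, usually of constant order, controls the mean at all nodes simultaneously. Omitted proofs are in the Appendix.

**Lemma 5.3.** *There is an integer random variable $I\ge0$ with $\mathbb EI\le2$ such that, for every node $(t,\mathcal A)$ and every $j\le n$,*
$$\mathbb E\big[2^{-I}S_j\mathbf 1\{s_j\ge t\}\mid\mathcal A\big]\le C_nP_t,\qquad C_n=2+4\ln(16n).$$

### 5.2 Prices of the SLAs

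Call a drop vector $\mu$ *flat* if it is constant on each window. Fix such a $\mu$. Let $w_j$ be its total drop on $W_j$, and let $\tau=\tau^\mu$. Let $J$ be the first $j$ with $s_j\ge\tau$, or $n+1$ if there is none. Define
$$\mathcal L(\lambda)=\min_{J\le k\le n+1}\{w_J+\dots+w_{k-1}+\lambda S_k\}. \tag{1}$$
This is the least loss from window $J$ onward when starting at window $k$ costs $\lambda S_k$.

**Lemma 5.4.** *For $0<\epsilon\le1$, we have $\mathbb EP_\tau\le(1+\epsilon)\,\mathbb E\mathcal L(2/\epsilon)$.*

*Proof.* Fix a node $(t,\mathcal A)$ on which $\tau=t<N$, and let $t\in W_i$. Then $J\in\{i,i+1\}$ on $\mathcal A$. Put
$$D_i=w_i,\qquad D_j=w_{i+1}+\dots+w_j\quad(j>i),$$
and consider the test users $(j,\epsilon D_j)$ for $j\ge i$.

On any interval $[r,s)$ with $r<t$, each of them drops no more than $\mu$ does. For $j=i$ this holds slot by slot. For $j>i$, suppose that the interval covers a fraction $\xi>0$ of $W_j$. It then covers $W_{i+1},\dots,W_{j-1}$, and $\xi\epsilon D_j\le(D_j-w_j)+\xi w_j$.

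On $\mathcal A$, the user $\mu$ does not accept before $t$. By Lemma 3.1(a), neither does any of these test users. Hence $\sigma=\min_{j\ge i}\tau_j(\epsilon D_j)$ is at least $t$ on $\mathcal A$, and
$$P_t=V_t^\mu\le\mathbb E\Big[\sum_{j:\,t\le s_j<\sigma}w_j+P_\sigma\ \Big|\ \mathcal A\Big]. \tag{2}$$

*The drop in (2).* If the sum is nonempty, it runs over an interval $J\le j\le q$. For each such $j$ we have $X_j>\epsilon D_j$. A term of (1) with $k>q$ contains the whole sum. For $J\le k\le q$,
$$(2/\epsilon)S_k\ge D_k+D_q\ge w_k+\dots+w_q .$$
So the sum in (2) is at most $\mathcal L(2/\epsilon)$.

*The payment in (2).* Let $j$ be the least index attaining the minimum that defines $\sigma$. It is known at time $\sigma$, so Lemma 5.1 gives
$$\mathbb E[P_\sigma\mid\mathcal A]=\mathbb E[X_j\mathbf 1\{s_j\ge\sigma\}\mid\mathcal A].$$
When $s_j\ge\sigma$, we have $j\ge J$ and $X_j\le\epsilon D_j\le\epsilon(w_J+\dots+w_j)$. Therefore
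$$\mathcal L(2/\epsilon)\ge\min\{w_J+\dots+w_j,\ 2X_j/\epsilon\}\ge X_j/\epsilon .$$

Thus $P_t\le(1+\epsilon)\mathbb E[\mathcal L(2/\epsilon)\mid\mathcal A]$. Averaging over the nodes at which $\tau$ stops completes the proof. ∎

---

**Algorithm 1: A posted menu from a price process**

1. Given $0<\epsilon<1/2$, put $\lambda_1=2/\epsilon$ and $\lambda_0=\epsilon2^{-I}/(2C_n)$.
2. Draw an outcome $\omega$ with probability proportional to $\Pr(\omega)\ln(\lambda_1/\lambda_0(\omega))$.
3. Draw $\lambda$ from $[\lambda_0(\omega),\lambda_1]$ with density proportional to $1/\lambda$.
4. Post the SLAs $(d_{j-1},\lambda S_j(\omega))$ for $j=1,\dots,n$.

---

The algorithm uses no information about the population. We run it with an $\epsilon$ that attains
$$\Gamma(n)=\min_{0<\epsilon<1/2}\ \frac1{1-2\epsilon}\ln\frac{16\,C_n}{\epsilon^2}.$$
Taking $\epsilon=1/\ln\ln n$ shows that $\Gamma(n)\le\ln\ln n+O(\ln\ln\ln n)$. Taking $\epsilon=1/16$ shows that $\Gamma(n)<15$ for $n\le10^9$.

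**Lemma 5.5.** *Let $\mu$ be flat. Let $\mathcal U$ satisfy $\mathcal U(d_{j-1})-\mathcal U(d_j)\ge w_j$ for $j<n$, and $\mathcal U(d_{n-1})\ge w_n$. Under Algorithm 1, the expected payment of $\mathcal U$ is at least $\mathbb EP_{\tau^\mu}/\Gamma(n)$.*

*Proof.* Fix $\omega$, and let $\mathrm{pay}(\lambda)$ be the payment of $\mathcal U$. Suppose that $k$ attains (1) at a point where $\mathcal L$ is differentiable, so that $\mathcal L'(\lambda)=S_k$. If $k\le n$, the user weakly prefers SLA $k$ to all later SLAs and to leaving, and earlier SLAs cost at least as much. If $k=n+1$, then $S_k=0$. In both cases $\mathrm{pay}(\lambda)\ge\lambda\mathcal L'(\lambda)$. Hence
$$\int_{\lambda_0}^{\lambda_1}\mathrm{pay}(\lambda)\frac{d\lambda}\lambda\ge\mathcal L(\lambda_1)-\mathcal L(\lambda_0)\ge\mathcal L(\lambda_1)-\lambda_0S_J. \tag{3}$$

At each node where $\tau$ stops, $J$ takes at most two values. Lemma 5.3 therefore gives $\mathbb E[\lambda_0S_J]\le\epsilon\,\mathbb EP_\tau$. By Lemma 5.4, the expectation of (3) is at least
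$$\Big(\frac1{1+\epsilon}-\epsilon\Big)\mathbb EP_\tau\ge(1-2\epsilon)\,\mathbb EP_\tau .$$

The expected payment under Algorithm 1 is the expectation of the left side of (3), divided by $\mathbb E\ln(\lambda_1/\lambda_0)$. Since $\mathbb EI\le2$, this divisor is at most $\ln(16C_n/\epsilon^2)$. ∎

**Theorem 5.1.** *For every price process of horizon $N$, there is a random menu of at most $N$ SLAs under which every nonincreasing utility pays, in expectation, at least $1/\Gamma(N)$ of its expected dynamic payment. In particular,*
$$\mathcal G(N)\le\Gamma(N)\le(1+o(1))\ln\ln N .$$

*Proof.* With single-slot windows, every drop vector is flat, so Lemma 5.5 applies. Sum over users. Some realization of the menu earns at least the average. ∎

### 5.3 Convex Utilities

**Theorem 5.2.** *We have $\mathcal G_{\rm cx}(N)\le(1+o(1))\ln\ln\ln N$. Menus with $O(\ln N\ln\ln N)$ SLAs suffice.*

*Proof.* Let $\delta=1/\ln\ln N$. Until $N-1$ is reached, put
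$$d_j=\min\big\{N-1,\ \max\{d_{j-1}+1,\lfloor(1+\delta)d_{j-1}\rfloor\}\big\}.$$
Let the last window be $\{N-1\}$. There are $n=O(\delta^{-1}\ln N)$ windows.

Let $\mathcal U$ be convex with drops $\mu$. Define a flat vector $\bar\mu$ by $\bar\mu_t=\mu_{d_{j-1}}$ on $W_j$. Convexity gives $\bar\mu\ge\mu$. By Lemma 3.1(b), $\bar\mu$ pays at least as much as $\mu$ under the price process.

Put $\bar{\mathcal U}(t)=(1+\delta)\,\mathcal U(t/(1+\delta))$. For $j<n$, the average rate of decline of $\bar{\mathcal U}$ on $[d_{j-1},d_j]$ equals that of $\mathcal U$ on $[d_{j-1}/(1+\delta),d_j/(1+\delta)]$. The endpoints of the latter interval are at most $d_{j-1}$ and $d_{j-1}+1$, respectively. By convexity, this rate is at least $\mu_{d_{j-1}}$. Also $\bar{\mathcal U}(N-1)\ge\mathcal U(N-1)$. So Lemma 5.5 applies to $\bar\mu$ and $\bar{\mathcal U}$.

Divide all delays and prices in the resulting menu by $1+\delta$. Then $\mathcal U$ makes the choice that $\bar{\mathcal U}$ made before. The revenue ratio is at most $(1+\delta)\Gamma(n)$, as required. ∎

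Up to rescaling, the utilities evaluated in [1] have the form below, with one common exponent. For this family the dependence on $N$ disappears, even if the exponents differ.

**Theorem 5.3.** *Suppose that $\mathcal U_i(t)=\alpha_i(1+t/\psi)^{-\gamma_i}$, with a common $\psi>0$ and arbitrary $\alpha_i>0$ and $\gamma_i\in(0,1)$. Then $\mathcal V_{\rm dyn}\le32\,\mathcal V_{\rm sla}$ for every price process.*

### 5.4 Capacity Planning

**Theorem 5.4.** *Let $G$ be the bound of Theorem 5.1, 5.2 or 5.3, and let the population satisfy the hypothesis of that theorem. Every price process feasible for $m>0$ servers satisfies*
$$\mathcal V_{\rm dyn}\le(G+1/\mathcal Q_0)\,\mathcal V_{\rm sla}(m).$$

*Proof.* Put $\kappa=\mathcal V_{\rm sla}(m)/(m\mathcal Q_0)$, and call user $i$ *high* if $\mathcal U_i(0)>\kappa$. The high users have total rate below $m\mathcal Q_0$. Otherwise, one SLA of delay zero, priced slightly above $\kappa$, would earn more than $\mathcal V_{\rm sla}(m)$.

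Under any menu, the CSP can therefore admit to each SLA a rate equal to that of the high users who choose it. Applying the unconstrained bound to the high users shows that their dynamic payments are at most $G\,\mathcal V_{\rm sla}(m)$.

Every other job pays at most $\kappa$. By feasibility, these jobs contribute at most $\kappa m=\mathcal V_{\rm sla}(m)/\mathcal Q_0$. ∎

## 6 Performance Evaluation

We evaluate the guarantees on explicit worst-case instances with unconstrained capacity.

### 6.1 Setup

For large $N$, let $b$ be the largest integer with $b^{2b+2}\le N$. Then $\ln b=(1-o(1))\ln\ln N$. Put
$$r_0=\lceil\ln b\rceil,\qquad M=bN,\qquad H=bM,\qquad x_c=H^{-2c}\quad(1\le c\le M).$$

**The spot price.** Sales occur at the epochs of a renewal process. For $k=1,\dots,b$, the gap between sales equals $b^{2k}$ with probability $g/b^{2k+1}$. The normalizing constant $g$ is also the mean gap.

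Successive sales have *levels* $1,2,\dots,M,1,2,\dots$. A sale of level $c$ has price $gx_c$. All other slots have price $1$, which exceeds every utility below. The level and age of the latest sale form a finite irreducible Markov chain. We start it in stationarity and let users observe it.

**The users.** There is one user for each integer tuple $(c,r,a,j)$ with
$$N<c\le M,\qquad r_0\le r\le b,\qquad 0\le a\le b-r,\qquad 0\le j\le N-B,$$
where
$$A=b^{2a+1},\qquad B=b^{2(a+r)+1},\qquad\rho=b/r .$$
Its *teeth* are the intervals $[s,s+1]$ for $s=j,j+A,\dots,j+B-A$. Its utility starts at $\rho Bx_c$, falls linearly by $\rho Ax_c$ across each tooth, and is constant elsewhere. Its rate is $h=1/(x_cBrbN)$. In particular, the sum of $hx_c$ over all users is at most $M$.

Each user is exposed to $r$ of the $b$ possible gap lengths, with intensity $b/r$. One sale price therefore suits every $r$. A menu, by contrast, must in effect choose which intensity to charge for.

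### 6.2 Results

**Lemma 6.1.** *In this instance, $\mathcal V_{\rm dyn}\ge(1-o(1))\ln b$.*

*Proof.* Fix a user, and suppose that a sale of its level $c$ occurs at a slot $t\in[j,j+B-B/b)$.

For $k=a+1,\dots,a+r$, the gap $b^{2k}$ is a multiple of $A$ and is at most $B/b$. Waiting through such a gap loses exactly $\rho b^{2k}x_c$. Buying between sales costs more than the whole utility. Declining the sale therefore has expected loss at least $r(g/b)\rho x_c=gx_c$, so the user accepts. If it bought earlier, it paid more, because $c>N$ and so the levels have not wrapped around since its arrival.

A given slot holds a sale of level $c$ with probability $1/(gM)$. At most one such sale falls within the horizon. The expected payment is thus at least $(1-1/b)Bx_c/M$. Summing over users and using $B\le N/b$ gives
$$\mathcal V_{\rm dyn}\ge\Big(1-\frac1b\Big)^3\sum_{r=r_0}^b\frac{b-r+1}{rb}\ge\Big(1-\frac1b\Big)^3\Big(\ln\frac b{r_0}-1\Big).\qquad∎$$

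**Lemma 6.2.** *In this instance, $\mathcal V_{\rm sla}\le1+o(1)$.*

These two lemmas and Theorem 5.1 give the first part of Problem 1.

**Theorem 6.1.** *We have $\mathcal G(N)=(1+o(1))\ln\ln N$. The same holds when prices are restricted to functions of a stationary, publicly observed, finite Markov chain.*

A small perturbation and a stretch of the time axis make these utilities convex. The resulting prices depend on a job's age and are no longer stationary.

**Theorem 6.2.** *We have $\mathcal G_{\rm cx}(N)=(1+o(1))\ln\ln\ln N$.*

Finally, we reverse the comparison.

**Theorem 6.3.** *For $N\ge2$, there is a population of value–deadline users with $\mathcal V_{\rm sla}\ge N$, from which every stationary spot price of horizon $N$ earns at most $2+\ln N$.*

*Proof.* Put $v_t=N^{-t}$. For $t=0,\dots,N-1$, let user $t$ have rate $1/v_t$, utility $v_t$ up to delay $t$, and utility zero afterwards. The menu $\{(t,v_t)\}$ earns $N$.

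Fix a stationary spot price, and put $F_t(x)=\Pr(\min_{s\le t}P_s\le x)$. User $t$ is served on time with probability at most $F_t(v_t)$. By taking the first price of at most $v_{t+1}$ up to its deadline, it secures surplus at least $(v_t-v_{t+1})F_t(v_{t+1})$. Its contribution to revenue is therefore at most $F_t(v_t)-F_t(v_{t+1})+1/N$. With $F_{-1}=0$, summing gives
$$\mathcal V_{\rm dyn}\le1+\sum_{t=0}^{N-1}\big(F_t(v_t)-F_{t-1}(v_t)\big).$$

For fixed $x$, the difference $F_t(x)-F_{t-1}(x)$ equals $\Pr(P_0,\dots,P_{t-1}>x,\ P_t\le x)$. By stationarity it is nonincreasing in $t$. These differences sum to at most one, so the $t$-th is at most $1/(t+1)$. The bound follows. ∎

## 7 Concluding Remarks

When jobs pay at the start of service and are not preempted, the worst-case revenue advantage of dynamic prices over posted SLAs is $(1+o(1))\ln\ln N$. For convex utilities it is $(1+o(1))\ln\ln\ln N$. A stationary spot price, on the other hand, can lose a factor nearly linear in $N$. This gives a revenue argument for the posted menus of [1] that holds well beyond their one-parameter users.

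Two questions remain open. We do not know whether the ratio is bounded when utilities are convex and the spot price is also stationary with public history. Our model also does not cover markets that can preempt a running job.

## Appendix

### Proof of Lemma 5.3

Fix $j$ and $\Theta\ge1$, and put $Z_t=S_j\mathbf 1\{s_j\ge t\}$. For $k\in\mathbb Z$, let $\mathcal E_k=\{4^{k-1}<S_j\le4^k\}$, and define
$$p_k(t)=\Pr(\mathcal E_k,\ s_j\ge t\mid\mathcal F_t),\qquad y_k(t)=2^{-k}\,\mathbb E\big[\sqrt{Z_t}\,\mathbf 1\{Z_t\le4^k\}\mid\mathcal F_t\big].$$
Let $\sigma_k$ be the first $t<N$ with $y_k(t)>\Theta p_k(t)$, or $N$ if there is none. This is a stopping time. Define the exceptional event
$$\mathcal B_j(\Theta)=\bigcup\nolimits_k\big(\mathcal E_k\cap\{\sigma_k\le s_j\}\big).$$

*The exceptional event is rare.* We have
$$\Pr(\mathcal E_k,\ \sigma_k\le s_j)=\sum_{t<N}\mathbb E\big[p_k(t)\mathbf 1\{\sigma_k=t\}\big]\le\frac1\Theta\sum_{t<N}\mathbb E\big[y_k(t)\mathbf 1\{\sigma_k=t\}\big].$$
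The right side is at most $\Theta^{-1}2^{-k}\,\mathbb E[\sqrt{S_j}\,\mathbf 1\{S_j\le4^k\}]$. For every $S>0$, the sum of $2^{-k}\sqrt S$ over all $k$ with $4^k\ge S$ is at most $2$. Hence
$$\Pr(\mathcal B_j(\Theta))\le2/\Theta. \tag{4}$$

*Outside it, the mean is small.* We claim that at every node $(t,\mathcal A)$,
$$\mathbb E\big[Z_t\mathbf 1\{\text{not }\mathcal B_j(\Theta)\}\mid\mathcal A\big]\le(1+2\ln(4\Theta))P_t. \tag{5}$$
This is trivial if $Z_t$ vanishes on $\mathcal A\setminus\mathcal B_j(\Theta)$. Otherwise, choose an outcome in that set with the largest $Z_t$. Let it lie in $\mathcal E_k$, and put $x=4^k$.

At this outcome $\sigma_k>s_j\ge t$, so $y_k(t)\le\Theta p_k(t)$ on $\mathcal A$. Lemma 5.2 gives $p_k(t)\le4P_t/x$. Therefore
$$\mathbb E\big[\sqrt{Z_t}\,\mathbf 1\{Z_t\le x\}\mid\mathcal A\big]\le4\Theta P_t/\sqrt x .$$
With $x_0=x/(4\Theta)^2$, we have pointwise
$$Z_t\mathbf 1\{Z_t\le x\}\le\sqrt{x_0Z_t}\,\mathbf 1\{Z_t\le x\}+\int_{x_0}^x\mathbf 1\{Z_t>z\}\,dz .$$
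The first term has conditional mean at most $P_t$. By Lemma 5.2, the second has conditional mean at most $2P_t\ln(4\Theta)$. Since $Z_t\le x$ on $\mathcal A\setminus\mathcal B_j(\Theta)$, this proves (5).

*The damping factor.* Let $I$ be the least integer $q\ge0$ for which the outcome lies outside $\bigcup_j\mathcal B_j(n2^{q+1})$. By (4), $\Pr(I>q)\le2^{-q}$, so $\mathbb EI\le2$. By (5),
$$\mathbb E[2^{-I}Z_t\mid\mathcal A]\le P_t\sum_{q\ge0}2^{-q}\big(1+2\ln(8n)+2q\ln2\big)=C_nP_t.\qquad∎$$

### Proof of Theorem 5.3

Use the clock $z=\ln(1+t/\psi)$, on which the utilities are $\alpha e^{-\gamma z}$. For $j\ge1$, put $f_j=\exp(-2^{-j}z)$. Let $xF_j(x)$ be the least expected loss $\mathbb EV_0$ of the utility $xf_j$. Then $F_j(x)\in[0,1]$ is nonincreasing in both $x$ and $j$, and tends to zero as $x\to\infty$.

Let $\Pi$ be the expected dynamic payment of $xf_j$. The utility $2xf_j$ can copy its stopping rule, so $2xF_j(2x)\le2xF_j(x)-\Pi$. Thus
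$$\Pi\le2x\big(F_j(x)-F_j(2x)\big). \tag{6}$$

Draw $\xi$ uniformly from $(0,1)$, and put $Y_j=\sup\{x>0:F_j(x)\ge\xi\}$, with $\sup\emptyset=0$. The $Y_j$ are finite and nonincreasing. Post SLA $j$ at clock time $2^{j-1}\ln2$ and price $Y_j/16$, for all $j$ up to the first with $2^{-j}\le\min_i\gamma_i$.

Take a user with $\gamma=g2^{-j}$ and $1\le g<2$, and put $x=g\alpha$. Its rate of decline $\alpha\gamma e^{-\gamma z}$ is at most that of $xf_j$ for all $z$. Both utilities vanish at infinity, so their drop vectors are ordered. By Lemma 3.1(b), the user's dynamic payment satisfies the bound (6).

Between the clock times of SLAs $j$ and $j+1$, its utility falls by
$$x\,\frac{2^{-g/2}-2^{-g}}g=x\ln2\int_{1/2}^12^{-gs}\,ds\ge\frac x8 .$$
If $F_j(2x)<\xi\le F_j(x)$, then $x\le Y_j\le2x$. The user then weakly prefers SLA $j$ to all later SLAs and to leaving, so it pays at least $x/16$. Comparing with (6) gives the factor $32$. ∎

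### Proof of Lemma 6.2

Fix a menu. For $t\in[0,N)$, let $p(t)$ be the lowest price of an SLA with delay at most $t$, or $\infty$ if there is none. Put $p(N)=0$. Then $p$ is a nonincreasing, right-continuous step function. A paying user chooses a point $t$ that maximizes $\mathcal U-p$ on $[0,N]$, and pays $p(t)$.

**Separating the levels.** The sets $\{t:x_c/H\le p(t)<Hx_c\}$ are disjoint intervals, so their lengths sum to at most $N$. Users of level $c$ cannot afford the price $Hx_c$.

Fix $c$. Write its interval as $[u,v)$, put $\ell=v-u$, and rescale money so that $x_c=1$. Put $q(t)=p(t)-p(v)$ on $[u,v]$. A user's *net payment* is $q(t)$ if it chooses $t\in[u,v)$, and zero otherwise. Its true payment exceeds this by at most $1/H$. Over all levels, these excesses add at most $M/H=1/b$ to the revenue.

Let $R(a,r)$ be $1/B$ times the sum over $j$ of the net payments. Level $c$ yields net revenue $N^{-1}\sum_{a,r}R(a,r)/(rb)$. It suffices to prove, uniformly in the menu, that
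$$\sum_{a,r}\frac{R(a,r)}{rb}\le(1+o(1))\,\ell. \tag{7}$$

**Two tools.** A user choosing $t$ has net payment at most its drop on $[t,v]$. As $j$ varies, each of its $B/A$ teeth contributes at most $\rho A\ell$ in total to the drop on $[u,v]$. Hence
$$R(a,r)\le\rho\ell. \tag{8}$$

Next, let $D$ be continuous and nondecreasing on $[u,v]$, with $D(u)=0$. Put $\Phi(z)=\min_t\{zD(t)+q(t)\}$, and let $\pi_D(z)$ be the largest value of $q$ at a minimizer. The function $\Phi$ is concave and piecewise linear, with $0\le\Phi(z)\le zD(v)$. So $\pi_D$ is nondecreasing, and $\pi_D(z)/z^2=-(\Phi(z)/z)'$ almost everywhere. Therefore
$$\int_0^\infty\pi_D(z)z^{-2}\,dz\le D(v). \tag{9}$$

For each $r$, we split the values of $a$ into four cases.

**Case 1: $bA\le\ell\le B/b$.** There are at most $r$ such values of $a$. Put $\eta=b^{-1/2}$, $z=(1+\eta)\rho$ and $D(t)=t-u$. Let $t'$ minimize $zD+q$.

A user choosing $t\ge t'$ has net payment at most $\pi_D(z)$. If it chooses $t<t'$, the optimality of $t'$ and of $t$ gives
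$$z(t'-t)\le q(t)-q(t')\le\rho(t'-t+A).$$
Hence $t'-t\le A/\eta$. In both cases the net payment is at most $\pi_D(z)+2\rho A/\eta\le\pi_D(z)+2\eta\rho\ell$.

At most $B+\ell+1\le(1+2/b)B$ values of $j$ give any drop on $[u,v]$. By monotonicity and (9),
$$\sum_{r\ge1}\pi_D\Big(\frac{(1+\eta)b}r\Big)\le\int_0^\infty\pi_D\Big(\frac{(1+\eta)b}y\Big)dy\le(1+\eta)b\ell .$$
The contribution of Case 1 to (7) is thus at most
$$(1+2/b)\big(1+\eta+2\eta(1+\ln b)\big)\ell=(1+o(1))\ell .$$

**Case 2: $A\ge\ell+1$.** At most one tooth overlaps $(u,v)$. If it is $[s,s+1]$, the net payment is at most $\pi_{D_s}(\rho A)$, where $D_s(t)$ is the length of $[u,t]\cap[s,s+1]$. Each $s$ arises from at most $B/A$ values of $j$. Hence
$$R(a,r)\le\sum_s\frac{\pi_{D_s}(\rho A)}A\le2\rho\sum_s\int_{\rho A}^{2\rho A}\pi_{D_s}(z)z^{-2}\,dz .$$
The ranges of integration are disjoint as $a$ varies, and $\sum_sD_s(v)=\ell$. By (9), these terms sum over $a$ to at most $2\rho\ell$.

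**Case 3: $B\le\ell$.** Let $u'$ be the first point of $[u,v]$ at which $q\le\rho B$. A positive net payment requires a choice $t\ge u'$ and a positive drop on $[t,v]$. This forces $u'-B<j<v$.

At most $2B$ of these $j$ lie below $u'+1$, and each has net payment at most $\rho B$. For the others, the utility is constant on $[0,j]$, so the net payment is at most $q(j)\le\int_{j-1}^jq$. Hence
$$R(a,r)\le2\rho B+\frac1B\int_u^vq(t)\,\mathbf 1\{q(t)\le\rho B\}\,dt .$$
Since $B$ grows geometrically with $a$, these terms sum over $a$ to at most $4\rho\ell+2\rho\ell$.

**Case 4: all other values.** Here $\ell/b<A<\ell+1$ or $\ell<B<b\ell$. Each condition holds for at most one $a$. By (8), these terms sum to at most $2\rho\ell$.

Cases 2–4 together contribute at most $\sum_{r\ge r_0}10\ell/r^2\le10\ell/(r_0-1)$ to (7). Since $r_0\to\infty$, this proves (7). ∎

### Proof of Theorem 6.2

The upper bound is Theorem 5.2. For the lower bound, let $N_0$ be the largest integer with $N_0^{5N_0}\le N$. Then $\ln\ln N_0=(1-o(1))\ln\ln\ln N$. Take the instance of Section 6.1 with horizon $N_0$.

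**Perturbing the utilities.** Put $\zeta=1/(b^2N_0M)$. Replace each utility $\mathcal U$ of level $c$ by
$$\tilde{\mathcal U}(t)=\mathcal U(t)+\zeta x_c\max\{N_0-t,0\}.$$
By Lemma 3.1(b), the dynamic revenue does not decrease.

Suppose that $\tilde{\mathcal U}$ pays $\theta$ under some menu. Multiply all prices by $1-1/b$, and let $\theta'$ be the undiscounted price of the option that $\mathcal U$ then chooses. Adding the two optimality inequalities gives $(\theta-\theta')/b\le\zeta N_0x_c$. By Lemma 6.2, the perturbed users therefore yield menu revenue at most
$$\frac{1+o(1)}{1-1/b}+b\zeta N_0M=1+o(1).$$

**Stretching time.** Put $C=N_0^5$ and $e_t=\sum_{0\le s<t}C^s$. Map each interval $[t,t+1]$ linearly onto $[e_t,e_{t+1}]$, and carry the utilities along.

For $t<N_0$, the drop of $\tilde{\mathcal U}$ on $[t,t+1]$ lies between $\zeta x_c$ and $(bN_0+\zeta)x_c$. The ratio of these bounds is at most $C$. The stretched rates of decline are therefore nonincreasing, so the stretched utilities are convex.

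Offer $P_t$ and reveal $\mathcal F_t$ at slot $e_t$, for $t<N_0$. Use the prohibitive price $1$ in all other slots. Since $e_{N_0}\le N$, this is a price process of horizon $N$. The time change preserves both the dynamic revenue and the optimal menu revenue. By Lemma 6.1, their ratio is at least $(1-o(1))\ln\ln N_0$. ∎
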